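# Learning Treatment Effects in Panels without Identification Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a panel $O=M^*+\tau^*Z+E$, where $M^*$ is unknown with rank at most $r$, $Z$ is a known treatment pattern, and $E$ is noise. Farias, Li and Peng estimate $\tau^*$ under conditions that keep $Z$ away from the tangent space of $M^*$, and show that identification can fail without them. We ask how much can be learned with no such condition. The data confine $\tau^*$ to a short list of intervals, and we determine the optimal total length of this list for every pattern. The answer is sharp up to constants under bounded noise, and up to a factor $\sqrt{\log \operatorname{rank}Z}$ under Gaussian noise. It is governed by a partial-trace problem for the logarithms of the leading singular values of $Z$. For an $n\times n$ panel with $q>r$ balanced adoption waves, the rate is $n^{-1/\lfloor q/(q-r)\rfloor}$. We also show that a pattern lying exactly in the tangent space can identify $\tau^*$, and that least squares can then miss the optimal rate by a polynomial factor.

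## 1 Introduction

Many interventions are rolled out in a few large waves. Suppose that a chain launches a loyalty program in four regions on four dates, and that its sales are driven by three latent factors. The treatment pattern then has low rank, as do the counterfactual sales, and the two are hard to separate.

Farias, Li and Peng (2021), henceforth FLP, separate them by assuming that the pattern is far from the tangent space of the counterfactual matrix. They can verify this assumption in advance for patterns that are sparse or have high rank, but a few large waves are neither. Their Proposition 1 shows what can go wrong: it exhibits a pattern $Z$ and rank-one matrices with $M_1+Z=M_2$, so that two different effects produce the same data.

In that example, however, $M_1+\gamma Z$ has rank two for every $\gamma\notin\{0,1\}$. The data rule out all but two effects. This paper asks whether that is typical, and how accurately the remaining candidates can be located.

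### 1.1 An (Informal) Problem Statement

We assume only that $M^*$ has rank at most $r$ and operator norm at most $L$. We want a set, possibly disconnected, that contains $\tau^*$ with probability $0.95$. *For a given pattern $Z$, how small can its total length be?*

### 1.2 Our Contributions

The main case is $\operatorname{rank}Z\le 2r$. These are exactly the patterns that are a difference of two matrices of rank at most $r$, and they include every pattern that lies in a tangent space.

- *The Optimal Rate for Every Pattern.* Inverting one small rank test gives a set of optimal length under bounded noise (Theorem 1). With a refinement for high-rank patterns, it is also minimax under Gaussian noise, up to $\sqrt{\log\operatorname{rank}Z}$ (Theorem 2).

- *A Staircase of Exponents.* With $q>r$ balanced waves, the effect lies in one of $k^*=\lfloor q/(q-r)\rfloor$ intervals of length $O(n^{-1/k^*})$. Both the number and the total length are optimal (Corollary 1). For three factors:

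| Waves | 1–3 | 4 | 5–6 | 7 or more |
|---|---|---|---|---|
| Minimax length | $1$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ |

- *Learning inside the Tangent Space.* The projection that FLP require to be large is the first term of a sequence. The first nonzero term determines the rate at a given instance (Proposition 1 and Theorem 3). If this is the third term or a later one, least squares is polynomially suboptimal (Theorem 4).

### 1.3 Related Literature

Existing guarantees follow two routes. One restricts the position of $Z$ relative to the singular spaces of $M^*$, as in FLP, Moon and Weidner (2017, 2018) and Levi et al. (2024). The other requires a high-rank regressor, as in Bai (2009) and Moon and Weidner (2015). Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) extend the second route to weak factors. Our refinement for high-rank patterns adapts the bias bound of the last paper, and we claim no novelty for it. We know of no earlier sharp rates when neither route is available.

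Test inversion under weak identification goes back to Anderson and Rubin (1949), and our lower bounds use the argument of Pratt (1961). Fractional rates are familiar from models with singular information (Sargan 1983, Rotnitzky et al. 2000) and from pseudospectra of Jordan blocks (Trefethen and Embree 2005).

Our main lemma combines the maximal-volume idea of Goreinov and Tyrtyshnikov (2001) with the controllability matrix of linear systems theory. We then use the correspondence between matrix products and sums due to Klyachko (2000) and Alekseev, Meinrenken and Woodward (2001). The resulting partial-trace problem is an instance of the quantum marginal problem (Daftuar and Hayden 2005).

## 2 Model and Algorithm

Let $r\ge1$ and $n\ge m:=2r+1$. We observe a nonzero $Z\in\{0,1\}^{n\times n}$ and
$$O=M^*+\tau^*Z+E,\qquad M^*\in\mathcal M(r,L):=\{M:\operatorname{rank}M\le r,\ \|M\|\le L\}.$$
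Counterfactuals with bounded entries satisfy this with $L=O(n)$. We consider two noise models.

1. *Bounded noise.* $E$ is arbitrary with $\|E\|\le\varepsilon$. With $\varepsilon\asymp\sigma\sqrt n$, this covers FLP's adaptive treatment model with high probability (their Lemma 2). It also covers the effect heterogeneity they allow, which can be absorbed into $E$.
2. *Random noise.* $Z$ is fixed, and the $E_{ij}$ are independent with $\mathbb Ee^{tE_{ij}}\le e^{t^2\sigma^2/2}$ for all $t$. *Gaussian noise* means $E_{ij}\sim N(0,\sigma^2)$. A set-valued rule is *honest* over a class if it covers $\tau^*$ with probability at least $0.95$ for every $\tau^*$ and every $M^*$ in the class.

We write $\sigma_j(\cdot)$ for singular values in decreasing order and $|\mathcal I|$ for Lebesgue measure. Fix a full SVD $Z=\sum_js_ju_jv_j^\top$ with $s_1\ge s_2\ge\cdots$, and let $q=\operatorname{rank}Z$. For a matrix $A$, put $A^{(p)}=(u_i^\top Av_j)_{i,j\le p}$.

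### 2.1 A Rank-Test Confidence Set

We compress the panel to $m\times m$ and keep each effect that leaves a nearly rank-$r$ matrix:
$$\mathcal I(L,\varepsilon)=\Big\{\tau:\ \sigma_{r+1}\big(O^{(m)}-\tau Z^{(m)}\big)\le\varepsilon,\ \ \big\|O^{(m)}-\tau Z^{(m)}\big\|\le L+\varepsilon\Big\}.\tag{1}$$
By Weyl's inequality, this set contains $\tau^*$ whenever $\|E^{(m)}\|\le\varepsilon$. Under random noise, compression removes the factor $\sqrt n$ from the noise level.

**Lemma 1.** *Under random noise, if $U,V\in\mathbb R^{n\times p}$ are fixed with norm at most one and $p\ge3$, then $\|U^\top EV\|\le7\sigma\sqrt p$ with probability at least $0.99$.*

*Proof.* The norm is at most twice the maximum of $x^\top U^\top EVy$ over $x,y$ in a $\frac14$-net of the sphere with at most $9^p$ points. A union bound gives failure probability at most $81^pe^{-49p/8}<0.01$. ∎

### 2.2 A Refinement for High-Rank Patterns

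If $q\le2r$, set $\mathcal J=\mathbb R$. Otherwise let $p$ maximize $\sqrt p\,s_p$ over $p>2r$, and put $\xi=7\sigma\sqrt p/s_p$. Let $R_\tau$ be what remains of $(Z^{(p)})^{-1}O^{(p)}-\tau I$ after subtracting a best rank-$r$ approximation. Let $\mathcal J$ be the closed convex hull of the values $\tau$ with
$$\|R_\tau\|\le\xi,\qquad|\operatorname{tr}R_\tau|\le(4r+1)\xi.\tag{2}$$

## 3 Theoretical Guarantees

### 3.1 The Rate

Partition a real symmetric $2r\times2r$ matrix $K$ into four $r\times r$ blocks. For $x\in\mathbb R^{2r}$, define
$$\phi(x)=\min\big\{\lambda_{\max}(K_{11}+K_{22}):\ K\text{ has eigenvalues }x\big\}.$$
This function is continuous, coordinatewise nondecreasing and positively homogeneous. With $\log_+y=\log\max(1,y)$ and $0<\varepsilon\le L$, let $\Gamma(L,\varepsilon)$ be the largest $\gamma$ such that
$$\gamma s_1\le L,\qquad\gamma s_{2r+1}\le\varepsilon,\qquad\phi\Big(\log_+\frac{\gamma s_1}{\varepsilon},\dots,\log_+\frac{\gamma s_{2r}}{\varepsilon}\Big)\le\log\frac L\varepsilon.\tag{3}$$

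The first constraint reflects the bound on $M^*$, and the second is the familiar high-rank condition. The third is new. It says that the large singular values of $\gamma Z/\varepsilon$ can be split multiplicatively between $r$ directions of units and $r$ directions of time. Each factor of $M^*$ then accounts for one direction of each kind, with a budget of $L/\varepsilon$.

### 3.2 A Rate-Optimal Deterministic Guarantee

Below, $C_r$ depends only on $r$.

**Theorem 1 (Bounded Noise).** *Fix any $Z$ and $0<\varepsilon\le L$.*

*(a) The set (1) contains $\tau^*$ whenever $M^*\in\mathcal M(r,L)$ and $\|E\|\le\varepsilon$. For every $O$,*
$$|\mathcal I(L,\varepsilon)|\le C_r\,\Gamma(L,\varepsilon).$$

*(b) There is a noiseless instance on which every rule with this coverage property returns a set containing an interval of length $\Gamma(L,\varepsilon)/6$.*

### 3.3 Minimax Optimality under Random Noise

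Let $\nu^2=\sum_{j>2r}s_j^2$. Terms with $\nu$ in the denominator are read as $\infty$ when $q\le 2r$.

**Theorem 2 (Random Noise).** *Fix any $Z$ and $0<\sigma\le L$, and let $c=7\sqrt m$.*

*(a) The set $\mathcal I(cL,c\sigma)\cap\mathcal J$ is honest over $\mathcal M(r,L)$. Its length is always at most*
$$C_r\min\Big\{\Gamma(L,\sigma),\ \frac{\sigma\sqrt{\log q}}{\nu}\Big\}.$$

*(b) Under Gaussian noise, there is an instance on which every honest rule has expected length at least*
$$\min\Big\{\frac{\Gamma(L,\sigma)}{12\sqrt r},\ \frac{\sigma}{2\nu}\Big\}.$$

Both lower bounds use only matrices whose $r$ nonzero singular values lie in $[L/4,3L/4]$. The slow rates therefore persist when all factors are strong and well conditioned.

### 3.4 Application to Specific Patterns

**Balanced waves.** Suppose that $q$ cohorts of size $\asymp n$ adopt on dates that are $\asymp n$ apart from each other and from the end of the panel. Then $s_1\asymp s_q\asymp n$.

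**Corollary 1.** *Fix $q$ and $r$. Suppose that $s_1\asymp s_q\asymp L\asymp n$ and that the noise is Gaussian with $\sigma\asymp1$. If $q\le r$, the minimax expected length is $\asymp1$. If $q>r$, it is*
$$\asymp n^{-1/k^*},\qquad k^*=\Big\lfloor\frac q{q-r}\Big\rfloor.$$
*In that case the set of Theorem 2 is covered by $k^*$ intervals of length $O(n^{-1/k^*})$, and some instance has $k^*$ observationally equivalent effects at constant distances from one another.*

**One or two factors.** Taking traces gives $\phi(x)\ge\sum_jx_j/r$. Equality holds for $r=1$. It also holds for $r=2$, using the eigenvectors $(e_1,\pm e_2)/\sqrt2$ and $(e_2,\pm e_1)/\sqrt2$. Hence for $r\le2$,
$$\Gamma(L,\varepsilon)=\min\Big\{\frac L{s_1},\ \frac{\varepsilon}{s_{2r+1}},\ \min_{r<j\le2r}\Big(\frac{L^r\varepsilon^{j-r}}{s_1\cdots s_j}\Big)^{1/j}\Big\}.\tag{4}$$
For example, take $r=1$, $L\asymp n$ and $\sigma\asymp1$. If half the units adopt at time $n/2$, the rate is $1$. Adding a single unit that adopts at time $n/4$ makes $s_2\asymp\sqrt n$ and improves the rate to $n^{-1/4}$.

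Formula (4) does not extend to $r=3$. For five balanced waves it would give $n^{-2/5}$, whereas the true rate is $n^{-1/2}$.

**The role of FLP's condition.** Their Assumption 1(a) implies $\|ZV^*\|_F^2+\|Z^\top U^*\|_F^2<\|Z\|_F^2$, where $U^*,V^*$ hold the singular vectors of $M^*$. This inequality selects at most one of the equivalent explanations of the data. Indeed, if $M_2-M_1=\gamma Z\ne0$, then $(I-U_2U_2^\top)Z(I-V_1V_1^\top)=0$, so
$$\|Z\|_F^2\le\|Z^\top U_2\|_F^2+\|ZV_1\|_F^2.$$
Adding the same bound with the indices exchanged shows that $M_1$ and $M_2$ cannot both satisfy the condition.

### 3.5 Inside the Tangent Space

We now turn to individual instances. Let $M^*$ have rank exactly $r$ and pseudo-inverse $M^{*+}$. The projection away from its tangent space is $P_{T^{*\perp}}(A)=(I-U^*U^{*\top})A(I-V^*V^{*\top})$. Define
$$D_j=P_{T^{*\perp}}\big(Z(M^{*+}Z)^{j-1}\big),\qquad k=\inf\{j\ge1:D_j\ne0\}.$$
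We call $k$ the *order of contact*. FLP's guarantees require $D_1$ to be large, while $k\ge2$ means that $Z$ lies in the tangent space.

**Proposition 1.** *Either $k=\infty$ and $\operatorname{rank}(M^*+\gamma Z)\le r$ for all $\gamma$, or $k\le r+1$ and this rank bound holds for at most $r+1-k$ nonzero values of $\gamma$. In the second case, as $\gamma\to0$,*
$$\sigma_{r+1}(M^*+\gamma Z)=|\gamma|^k\|D_k\|\,(1+O(\gamma)),$$
*and the Frobenius distance from $M^*+\gamma Z$ to rank $r$ is $|\gamma|^k\|D_k\|_F\,(1+O(\gamma))$.*

To adapt to the instance, we enlarge the compression in (1) using estimated factors. Assume Gaussian noise, and split the data as in Rasines and Young (2023): draw an independent copy $E'$ of $E$ and put $O^\pm=O\pm E'$. These two matrices are independent.

Let $P_0,Q_0$ project onto the column and row spaces of $Z$. Let $P$ project onto the sum of the column space and the leading (at most) $r$-dimensional left singular space of $(I-P_0)O^-$. Define $Q$ in the same way from the right singular space of $O^-(I-Q_0)$. Set
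$$\mathcal I^{\rm split}=\big\{\tau:\sigma_{r+1}\big(P(O^+-\tau Z)Q\big)\le\varepsilon_0\big\},\qquad\varepsilon_0=10\sigma\sqrt{q+r+1}.$$

**Theorem 3 (Instance Optimality).** *Under Gaussian noise, $\mathcal I^{\rm split}$ is honest over all matrices of rank at most $r$. Write $f(\tau)=\sigma_{r+1}(M^*+(\tau^*-\tau)Z)$.*

*(a) Suppose that the nonzero singular values of $(I-P_0)M^*$ and $M^*(I-Q_0)$ are at least $40\sigma\sqrt n$. Then $\tau^*\in\mathcal I^{\rm split}\subseteq\{f\le8\varepsilon_0\}$ with probability at least $0.98$.*

*(b) Every rule that is honest over this class contains each $\tau$ with $f(\tau)\le\sigma/\sqrt q$ with probability at least $1/2$.*

For explicit rates, fix $\sigma$ and $g\times g$ matrices $M_0,Z_0$ of ranks $r$ and $q>r$. Suppose that $\operatorname{rank}(M_0+\gamma Z_0)>r$ for all $\gamma\neq0$. A *replicated instance* has $M^*=M_0\otimes\mathbf 1\mathbf 1^\top$ and $Z=Z_0\otimes\mathbf 1\mathbf 1^\top$, with $\mathbf 1\in\mathbb R^{n/g}$. Here are two examples.

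- Take $Z_0=I_2$, the pattern in FLP's counterexample, and the unit fixed effects $M_0=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$. Then $\det(M_0+\gamma Z_0)=\gamma^2$, so $k=2$. The effect is identified although $P_{T^{*\perp}}(Z)=0$.
- Let $Z_0$ be the $q\times q$ upper triangular matrix of ones, and let $M_0=Z_0-I$. Then $r=q-1$ and $\det(M_0+\gamma Z_0)=\gamma^q$, so $k=q$.

Let $\hat\tau_{\rm LS}$ minimize $\sum_{j>r}\sigma_j^2(O-\tau Z)$. This is the estimator of Bai (2009), and here it is the maximum likelihood estimator.

**Theorem 4.** *Consider a replicated instance with order of contact $k$ and Gaussian noise, and let $n\to\infty$.*

*(a) With probability at least $0.98$, $\mathcal I^{\rm split}$ contains $\tau^*$ and has diameter $O(n^{-1/k})$. Every rule that is honest over matrices of rank at most $r$ has expected length $\Omega(n^{-1/k})$.*

*(b) If $k\ge3$, then for some $a>0$ and $\zeta\sim N(0,1)$,*
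$$n^{3/(4k-2)}(\hat\tau_{\rm LS}-\tau^*)\ \Rightarrow\ a\operatorname{sgn}(\zeta)\,|\zeta|^{1/(2k-1)}.$$

Since $3/(4k-2)<1/k$ for $k\ge3$, least squares converges polynomially more slowly than the points of $\mathcal I^{\rm split}$.

## 4 Proof of Theorem 1

In this section $C,C_1,C_2\ge1$ depend only on $r$. The proof has four steps.

1. *The Main Lemma.* If a segment of matrices stays close to rank $r$, its direction has a special factorization.
2. *Applying the Main Lemma.* Passing from products to sums turns this factorization into the constraints (3).
3. *Putting it All Together.* The set (1) is covered by boundedly many such segments.
4. *The Lower Bound.* Reversing the construction produces a hard instance.

We use the following published result.

**Fact** (Klyachko 2000; real form by Alekseev, Meinrenken and Woodward 2001). *Let $a^1,\dots,a^h,b\in\mathbb R^p$. There are real $p\times p$ matrices with singular values $e^{a^1},\dots,e^{a^h}$ whose product has singular values $e^b$ if and only if there are real symmetric matrices with eigenvalues $a^1,\dots,a^h$ whose sum has eigenvalues $b$.*

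We also need two scaling properties. For $c>1$,
$$\Gamma(cL,c\varepsilon)=c\,\Gamma(L,\varepsilon),\qquad\Gamma(cL,\varepsilon)\le c\,\Gamma(L,\varepsilon).\tag{5}$$
The first is immediate. For the second, let $\gamma$ be feasible for $(cL,\varepsilon)$. Put $x_j=\log_+(\gamma s_j/\varepsilon)$ and $\ell=\log(cL/\varepsilon)$. Since $x_j\le\ell$,
$$(x_j-\log c)_+\le\Big(1-\frac{\log c}\ell\Big)x_j.$$
Monotonicity and homogeneity of $\phi$ now show that $\gamma/c$ is feasible for $(L,\varepsilon)$.

### 4.1 The Main Lemma

**Lemma 2.** *Let $A,B\in\mathbb R^{m\times m}$ and $\Lambda\ge1$. Suppose that $\|A+tB\|\le\Lambda$ and $\sigma_{r+1}(A+tB)\le1$ for all $t\in[-1,1]$. Then $B=XWY$, where $\|W\|\le C_1$, each of $X,Y$ has all singular values at least $1$ and at most $r$ above $1$, and*
$$\sigma_i(X)\,\sigma_{r+1-i}(Y)\le C_2\Lambda\qquad(1\le i\le r).$$

*Proof.* Let $\operatorname{vol}(F)=\prod_j\max(1,\sigma_j(F))$. Every minor of $F$, including the empty minor $1$, is at most $\operatorname{vol}(F)$ in absolute value.

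Choose $t_0\in[-1,1]$ maximizing $\operatorname{vol}(A+tB)$. After orthogonal changes of basis, $A+t_0B=\operatorname{diag}(\Sigma,\Sigma')$, where $\Sigma$ holds the $p\le r$ singular values that exceed $1$. Put $F(u)=A+(t_0+u)B$.

Each minor of $F(u)$, divided by $\det\Sigma$, is a polynomial of degree at most $m$ that is bounded by $1$ on $[0,1]$ or on $[-1,0]$. Its coefficients are therefore bounded by $C$. If $p=0$, this gives $\|B\|\le C$, and we take $X=Y=I$.

Suppose that $p\ge1$. Partition $B$ conformably and define
$$G=\Sigma^{-1}B_{11},\qquad R(u)=(\Sigma+uB_{11})^{-1}=\sum_{j\ge0}(-u)^jG^j\Sigma^{-1}.$$
By Cramer's rule and the Schur determinant formula, every entry of
$$R(u),\qquad uR(u)B_{12},\qquad uB_{21}R(u),\qquad\Sigma'+uB_{22}-u^2B_{21}R(u)B_{12}$$
is, up to sign, a minor of $F(u)$ divided by $\det\Sigma\cdot\det(I+uG)$. The polynomial $\det(I+uG)$ has bounded coefficients and constant term $1$. Hence the Taylor coefficients of these four matrices, up to order $p+1$, are bounded by $C$.

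Define
$$N=\Sigma^{-1}\,[\,I,\ B_{12}\,],\qquad\mathcal K=[\,N,\ GN,\ \dots,\ G^{p-1}N\,].$$
The coefficient bounds say that
$$\|\mathcal K\|,\ \ \|B_{21}\mathcal K\|,\ \ \|B_{22}\|\ \le\ C.$$
The characteristic polynomial of $G$ has bounded coefficients. By Cayley–Hamilton, $G\mathcal K=\mathcal KJ$ for some $J$ with $\|J\|\le C$.

Since $\mathcal K$ has full row rank, we can write $\mathcal K=H\Omega$ with $H\succ0$ and $\Omega\Omega^\top=I$. Then $H$, $B_{21}H$ and $H^{-1}GH=\Omega J\Omega^\top$ are bounded. Moreover, $H^{-1}N$ is a block of $\Omega$, so
$$\|(\Sigma H)^{-1}\|\le1,\qquad\|(\Sigma H)^{-1}B_{12}\|\le1.$$

Let $c=\max(1,\|H\|)\le C$, and take $X=\operatorname{diag}(\Sigma H,I)$ and $Y=\operatorname{diag}(cH^{-1},I)$. Their singular values are at least $1$, and in each matrix at most $p$ exceed $1$. The matrix
$$W=X^{-1}BY^{-1}=\begin{pmatrix}H^{-1}GH/c&(\Sigma H)^{-1}B_{12}\\B_{21}H/c&B_{22}\end{pmatrix}$$
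is bounded. For $i\le p$,
$$\sigma_i(X)\sigma_{r+1-i}(Y)\le\sigma_i(X)\sigma_{p+1-i}(Y)\le\Lambda\sigma_i(H)\cdot\frac c{\sigma_i(H)}=c\Lambda.$$
For $p<i\le r$, the product is at most $\sigma_p(X)\sigma_1(Y)\le c\Lambda$. ∎

### 4.2 Applying the Main Lemma

**Lemma 3.** *Under the hypotheses of Lemma 2, the numbers $x_j=\log_+(\sigma_j(B)/C_1)$ satisfy $x_{2r+1}=0$ and $\phi(x_1,\dots,x_{2r})\le\log(C_2\Lambda)$.*

*Proof.* We use only the factorization of $B$, so by continuity we may assume that $W$ is invertible. Apply the Fact to $B/C_1=X(W/C_1)Y$. It gives symmetric matrices $S_X,S_Y\succeq0$ of rank at most $r$ and $S_W\preceq0$, whose sum has eigenvalues $\log(\sigma_j(B)/C_1)$. Thus $x_j\le\lambda_j(S_X+S_Y)$, and in particular $x_{2r+1}=0$.

Write $S_X=F_1F_1^\top$ and $S_Y=F_2F_2^\top$, where $F_1,F_2\in\mathbb R^{m\times r}$ satisfy
$$F_1^\top F_1=\operatorname{diag}\big(\log\sigma_i(X)\big)_{i\le r},\qquad F_2^\top F_2=\operatorname{diag}\big(\log\sigma_{r+1-i}(Y)\big)_{i\le r}.$$
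The matrix $K=[F_1,F_2]^\top[F_1,F_2]$ has eigenvalues $\lambda_j(S_X+S_Y)$ for $j\le2r$. By Lemma 2, $K_{11}+K_{22}\preceq\log(C_2\Lambda)I$. Monotonicity of $\phi$ finishes the proof. ∎

### 4.3 Putting it All Together

Coverage was shown after (1). To bound the length, write $F_\tau=O^{(m)}-\tau Z^{(m)}$. Choose $\varepsilon'\in[\varepsilon,2\varepsilon]$ that is not a singular value of $O^{(m)}$. Then $\det(F_\tau^\top F_\tau-\varepsilon'^2I)$ is a nonzero polynomial in $\tau$ of degree at most $2m$, and $\sigma_{r+1}(F_\tau)-\varepsilon'$ has constant sign between its roots.

The norm constraint in (1) defines a bounded interval. So, apart from finitely many points, $\mathcal I(L,\varepsilon)$ is covered by at most $2m+1$ closed intervals on which $\sigma_{r+1}(F_\tau)\le2\varepsilon$ and $\|F_\tau\|\le2L$.

Let $[\tau_0-h,\tau_0+h]$ be one of them. Apply Lemma 3 with
$$A=\frac{F_{\tau_0}}{2\varepsilon},\qquad B=-\frac{hZ^{(m)}}{2\varepsilon},\qquad\Lambda=\frac L\varepsilon.$$
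Together with $hs_1\le2L$, this shows that $\gamma=h/(2C_1)$ satisfies (3) with $C_2L$ in place of $L$. By (5), $h\le2C_1C_2\,\Gamma(L,\varepsilon)$. This proves part (a).

### 4.4 The Lower Bound

**Lemma 4.** *Let $\Gamma=\Gamma(L,\varepsilon)$. There are rank-$r$ matrices $M(t)$, for $|t|\le\frac1{12}$, with nonzero singular values in $[L/4,3L/4]$, such that $\Delta_t=M(t)-t\Gamma Z-M(0)$ satisfies*
$$\|\Delta_t\|\le3|t|\varepsilon,\qquad\|\Delta_t\|_F\le|t|\big(4\sqrt r\,\varepsilon+\Gamma\nu\big).$$

*Proof.* Rescale so that $\varepsilon=1$. Let $x_j=\log_+(\Gamma s_j)$ for $j\le2r$. By (3), some $K\succeq0$ has eigenvalues $x$ and satisfies $K_{11}+K_{22}\preceq(\log L)I$. List the eigenvalues $\alpha_i$ of $K_{11}$ in decreasing order and the eigenvalues $\beta_i$ of $K_{22}$ in increasing order. Weyl's inequality gives $\alpha_i+\beta_i\le\log L$.

Write $K=[F_1,F_2]^\top[F_1,F_2]$ with $F_i\in\mathbb R^{2r\times r}$. The matrices $F_1F_1^\top$ and $F_2F_2^\top$ have eigenvalues $(\alpha,0)$ and $(\beta,0)$, and their sum has eigenvalues $x$. By the Fact and the SVD, there is an orthogonal $W_0$ such that
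$$B=\operatorname{diag}(e^\alpha,I)\,W_0\operatorname{diag}(e^\beta,I)$$
has singular values $e^{x_j}=\max(1,\Gamma s_j)\le L$. Since $e^{\alpha_i+\beta_i}\le L$, we can write
$$B=XWY,\qquad X=\operatorname{diag}(e^\alpha,I),\qquad Y=\operatorname{diag}(Le^{-\alpha},I),\qquad\|W\|\le1.$$

Choose orthonormal bases in which $\sum_{j\le2r}e^{x_j}u_jv_j^\top$ is $B$ padded with zeros. In these bases,
$$\|B-\Gamma Z\|\le1,\qquad\|B-\Gamma Z\|_F\le\sqrt{2r}+\Gamma\nu.\tag{6}$$
Put $M(0)=\frac L2\operatorname{diag}(I_r,0)$. Then
$$M(0)+tB=X\begin{pmatrix}\frac12I+tW_{11}&tW_{12}\\tW_{21}&tW_{22}\end{pmatrix}Y.$$
The factors $X,Y$ do not affect the Schur complement of the upper left block, which is
$$S_t=tW_{22}-t^2W_{21}\big(\tfrac12I+tW_{11}\big)^{-1}W_{12},\qquad\|S_t\|\le2|t|.$$
Hence $M(t)=M(0)+tB-\operatorname{diag}(0,S_t)$ has rank $r$, and $\|M(t)-M(0)\|\le3|t|L\le L/4$. Finally, $\Delta_t=t(B-\Gamma Z)-\operatorname{diag}(0,S_t)$, so (6) gives both bounds. ∎

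For each $|t|\le\frac1{12}$, the observation $O=M(0)$ arises from $M^*=M(t)$, $\tau^*=-t\Gamma$ and $E=-\Delta_t$. This proves part (b). ∎

## 5 Proofs of Theorem 2 and Corollary 1

### 5.1 Theorem 2

*Part (a).* By Lemma 1, $\mathcal I(cL,c\sigma)$ contains $\tau^*$ with probability at least $0.99$. By Theorem 1 and (5), its length is at most $C_r\Gamma(L,\sigma)$. It remains to study $\mathcal J$ when $q>2r$.

At $\tau^*$, the matrix defining $R_\tau$ is the sum of a matrix of rank at most $r$ and $\Xi=(Z^{(p)})^{-1}E^{(p)}$. The trace of $\Xi$ is sub-Gaussian with parameter at most $\sigma\sqrt p/s_p$. With Lemma 1, this gives $\|\Xi\|\le\xi$ and $|\operatorname{tr}\Xi|\le\xi$ with probability at least $0.98$. On that event $\|R_{\tau^*}\|\le\xi$, and $R_{\tau^*}-\Xi$ has rank at most $2r$ and norm at most $2\xi$. So $\tau^*$ satisfies (2).

If $\tau$ and $\tau'$ both satisfy (2), then $R_\tau-R_{\tau'}=(\tau'-\tau)I+N$ with $\operatorname{rank}N\le2r<p$. Evaluating on $\ker N$ gives $|\tau-\tau'|\le2\xi$, and hence $\|N\|\le4\xi$. Taking traces gives $p|\tau-\tau'|\le(16r+2)\xi$. Thus $|\mathcal J|\le C_r\sigma/(\sqrt p\,s_p)$. The choice of $p$ gives
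$$\nu^2\le ps_p^2\sum_{j=2r+1}^q\frac1j\le ps_p^2\log q,$$
which proves (a).

*Part (b).* Use Lemma 4 with $\varepsilon=\sigma$. If
$$|t|\le t_0:=\min\Big\{\frac1{12\sqrt r},\ \frac{\sigma}{2\Gamma\nu}\Big\},$$
then $\|\Delta_t\|_F\le\sigma$. The Gaussian laws of the instances $(M(t),-t\Gamma)$ and $(M(0),0)$ are then within total variation $0.4$. Under the second instance, an honest set therefore contains $-t\Gamma$ with probability at least $1/2$. By Fubini's theorem, its expected length is at least $t_0\Gamma$. ∎

### 5.2 Corollary 1

The quantity $\Gamma$ is nonincreasing in each $s_j$ and scales inversely with $Z$. To find its order, we may therefore take $s_1=\dots=s_q=n$. If $q>2r$, then $\Gamma=\sigma/n\asymp\sigma/\nu$. If $q\le r$, a diagonal $K$ shows that $\Gamma=L/n$.

Let $r<q\le2r$, and put $d=q-r$ and $p=\lfloor r/d\rfloor=k^*-1$. We claim that
$$\phi(\underbrace{1,\dots,1}_{q},0,\dots,0)=1+\frac1p.\tag{7}$$
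By homogeneity, this gives $\Gamma=(\sigma/n)(L/\sigma)^{1-1/k^*}\asymp n^{-1/k^*}$, and Theorem 2 gives the rate.

For the upper bound in (7), split $r$ into $d$ parts of size at least $p$. For a part of size $h$, project $\mathbb R^h\oplus\mathbb R^h$ onto the orthogonal complement of the orthonormal vectors
$$\big(\sqrt{1-i/h}\;e_i,\ \sqrt{i/h}\;e_{i+1}\big),\qquad1\le i<h.$$
This projection has rank $h+1$, and its diagonal blocks sum to $(1+1/h)I$. Take the direct sum over the parts.

For the lower bound, write a rank-$q$ projection as $K=WW^\top$, where $W=\binom{W_1}{W_2}$ and $W_1^\top W_1=I_q-W_2^\top W_2$. Let $a_1\ge\dots\ge a_q$ be the eigenvalues of the latter matrix. Since $W_1$ and $W_2$ have $r$ rows, $a_i=1$ for $i\le d$ and $a_i=0$ for $i>r$.

The eigenvalues of $K_{11}$ are $(a_i)_{i\le r}$, and those of $I-K_{22}$ are $(a_{i+d})_{i\le r}$. So $K_{11}+K_{22}\preceq(1+\theta)I$ implies $a_i-a_{i+d}\le\theta$ for $i\le r$. Summing over $i=d,2d,\dots,pd$ gives $1\le p\theta$. This proves (7).

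To count intervals for any $q>r$, let $q'=\min(q,m)$ and $Y=(Z^{(q')})^{-1}O^{(q')}$. Take $\tau_0,\dots,\tau_{k^*}$ in the set. Each $Y-\tau_iI$ has norm $O(1)$, and has norm $O(1/n)$ on a subspace of dimension $q'-r$. Since $(k^*+1)(q'-r)>q'$, there are vectors $y_i$ in these subspaces, not all zero, with $\sum_iy_i=0$. Relabel and rescale so that $\|y_0\|=\max_i\|y_i\|=1$. Applying $\prod_{i\ge1}(Y-\tau_iI)$ to the sum gives
$$\prod_{i\ge1}|\tau_0-\tau_i|=O(1/n).$$
Thus the set has at most $k^*$ points separated by a large multiple of $n^{-1/k^*}$, which gives the covering.

Finally, choose $b_1,\dots,b_q\in\{0,\dots,k^*-1\}$ so that each value occurs at least $d=q-r$ times. Put $M^*=\eta\sum_{j\le q}b_js_ju_jv_j^\top$ for a small constant $\eta>0$. Then $M^*-\eta bZ\in\mathcal M(r,L)$ for each of the $k^*$ values $b$. ∎

## 6 Proofs of the Instance-Wise Results

### 6.1 Proposition 1

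Choose bases in which $M^*=\operatorname{diag}(\Sigma,0)$. Identifying each $D_j$ with its lower right block, we have $D_1=Z_{22}$ and
$$D_j=Z_{21}(\Sigma^{-1}Z_{11})^{j-2}\Sigma^{-1}Z_{12}\qquad(j\ge2).$$
For small $\gamma$, the Schur complement of the upper left block of $M^*+\gamma Z$ is $\sum_{j\ge1}(-1)^{j-1}\gamma^jD_j$. Block elimination multiplies on each side by $I+O(\gamma)$, so it changes each singular value by a factor $1+O(\gamma)$. This gives both expansions.

If $D_1,\dots,D_{r+1}$ vanish, then all $D_j$ vanish by Cayley–Hamilton. Every minor of order $r+1$ then vanishes near $\gamma=0$, and hence identically. Otherwise, some such minor is a nonzero polynomial of degree at most $r+1$. It is $O(|\gamma|^k)$ at zero, so it has at most $r+1-k$ other roots. ∎

### 6.2 Theorem 3

Write $E^\pm=E\pm E'$. The projections $P,Q$ have rank at most $q+r$ and are independent of $E^+$. By Lemma 1, each of the events
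$$\|PE^+Q\|\le\varepsilon_0,\qquad\|E^-\|\le10\sigma\sqrt n$$
has probability at least $0.99$. The first implies coverage.

For (a), assume both events and let $N=(I-P_0)M^*$. Since $(I-P_0)O^-=N+(I-P_0)E^-$,
$$\|(I-P)N\|\le\sigma_{r+1}\big((I-P_0)O^-\big)+\|E^-\|\le2\|E^-\|\le20\sigma\sqrt n.$$
The singular value assumption gives $\|(I-P)y\|\le\|y\|/2$ on the column space of $N$. Hence $\|Py\|\ge\|y\|/2$ on its orthogonal sum with the column space of $Z$. This sum contains the columns of $M^*+\gamma Z$ for every $\gamma$. The same argument applies to $Q$, so
$$\sigma_{r+1}(M^*+\gamma Z)\le4\,\sigma_{r+1}\big(P(M^*+\gamma Z)Q\big).$$
For $\gamma=\tau^*-\tau$ with $\tau\in\mathcal I^{\rm split}$, the right side is at most $8\varepsilon_0$.

For (b), the matrix $M^*+(\tau^*-\tau)Z$ has rank at most $r+q$. If $f(\tau)\le\sigma/\sqrt q$, it is within Frobenius distance $\sigma$ of some $M'$ of rank at most $r$. Compare the instances $(M',\tau)$ and $(M^*,\tau^*)$ as in Theorem 2(b). ∎

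### 6.3 Theorem 4

Put $b=n/g$, $\gamma=\tau^*-\tau$ and $F(\gamma)=M_0+\gamma Z_0$. Then $f(\tau)=b\,\sigma_{r+1}(F(\gamma))$. The function $\sigma_{r+1}(F(\gamma))$ is $\asymp|\gamma|^k$ near zero and is positive elsewhere. It tends to infinity with $|\gamma|$ because $q>r$. The singular values in Theorem 3(a) are fixed multiples of $n$. Part (a) therefore follows from Theorem 3.

For part (b), we need an expansion of the type developed by Moon and Weidner (2017).

**Lemma 5.** *Let $A=\left(\begin{smallmatrix}S&B\\C&D\end{smallmatrix}\right)$, where $S$ is $r\times r$ with singular values $\asymp n$ and the other blocks have norm $O(\sqrt n)$. Then*
$$\sum_{j>r}\sigma_j^2(A)=\|D\|_F^2-2\langle D,CS^{-1}B\rangle+O(1).$$

*Proof.* By Wedin's theorem, the leading right singular space of $A$ is spanned by $\binom IX$ with $\|X\|=O(n^{-1/2})$. Let $H=A^\top A$. Invariance of this space gives
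$$\sum_{j\le r}\sigma_j^2(A)=\operatorname{tr}(H_{11}+H_{12}X),\qquad H_{12}^\top+H_{22}X=X(H_{11}+H_{12}X).$$
In operator norm, $H_{11}=S^\top S+O(n)$, $H_{22}=O(n)$ and $H_{12}=S^\top B+C^\top D=O(n^{3/2})$. Thus $X=H_{12}^\top(S^\top S)^{-1}+O(n^{-3/2})$, and
$$\operatorname{tr}(H_{12}X)=\|B+S^{-\top}C^\top D\|_F^2+O(1)=\|B\|_F^2+2\langle D,CS^{-1}B\rangle+O(1).$$
Subtract the sum of the leading squared singular values from $\|A\|_F^2=\operatorname{tr}H_{11}+\|B\|_F^2+\|D\|_F^2$. ∎

*Localization.* Let $\hat M$ be the fitted rank-$r$ matrix and $\hat\gamma=\tau^*-\hat\tau_{\rm LS}$. The matrix $\Delta=M^*+\hat\gamma Z-\hat M$ has rank at most $2r+q$ and satisfies $\|\Delta+E\|_F\le\|E\|_F$. Hence
$$f(\hat\tau_{\rm LS})\le\|\Delta\|_F\le2\sqrt{2r+q}\,\|E\|,$$
so $\hat\gamma=O_P(n^{-1/(2k)})$. All estimates below are uniform over $|\gamma|\le Kn^{-1/(2k)}$, for any fixed $K$.

*Expansion.* By rotational invariance of the noise, we may write
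$$O-\tau Z=\begin{pmatrix}bF(\gamma)+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix}$$
with independent Gaussian blocks. Let $\Pi_1(\gamma),\Pi_2(\gamma)$ be the $g\times g$ projections away from the leading $r$ left and right singular vectors of $F(\gamma)$. They are smooth near zero and have constant trace. By Proposition 1,
$$\|\Pi_1F\Pi_2\|_F=c_0|\gamma|^k(1+O(\gamma))\quad\text{for some }c_0>0.$$

Apply Lemma 5 with blocks defined by these leading singular vectors. Conditional on $E_{12}$ and $E_{21}$, the $g\times g$ matrix $E_{21}^\top E_{22}E_{12}^\top$ is Gaussian with entries of size $O_P(n)$. Every other term of $C^\top DB^\top$ contains a factor $E_{11}=O_P(1)$, and so is also $O_P(n)$. Therefore $\langle D,CS^{-1}B\rangle=O_P(1)$.

Expanding $\|D\|_F^2$ shows that the least squares objective is, up to a constant,
$$b^2\|\Pi_1F\Pi_2\|_F^2+\langle\Pi_1(\gamma),E_{12}E_{12}^\top\rangle+\langle\Pi_2(\gamma),E_{21}^\top E_{21}\rangle+O_P(n|\gamma|^k+1).$$
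Write the two Wishart matrices as $\sigma^2(n-g)I+\sqrt n\,W_i$. The $W_i$ converge to independent, nondegenerate Gaussian symmetric matrices. The two inner products then equal a constant plus $\sqrt n\,(\gamma\zeta_n+O_P(\gamma^2))$, where
$$\zeta_n=\langle\Pi_1'(0),W_1\rangle+\langle\Pi_2'(0),W_2\rangle.$$

The limiting variance of $\zeta_n$ is positive. Indeed, $-\Pi_1'(0)$ is the sum of the off-diagonal block $\Pi_1(0)Z_0M_0^+$ and its transpose. That block is nonzero, since $D_k\ne0$ and $k\ge2$.

*Limit.* Substitute $\gamma=un^{-3/(4k-2)}$ and divide by $n^{(k-2)/(2k-1)}$, which diverges because $k\ge3$. Up to a constant, the objective becomes
$$(c_0/g)^2u^{2k}+\zeta_nu+o_P(1)\,(1+u^{2k}).$$
Its minimizers are therefore tight, and they differ by $o_P(1)$ from the unique minimizer of the first two terms. That minimizer is a positive multiple of $-\operatorname{sgn}(\zeta_n)|\zeta_n|^{1/(2k-1)}$, which proves (b). ∎

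## 7 Conclusion

Without an identification condition, a panel still narrows the treatment effect to a few candidates once the rank of the pattern exceeds the number of factors. We determined how precisely these candidates can be located for every pattern, and showed that a pattern inside the tangent space can still identify the effect.

Some limits remain. The procedures take $r$ and the noise level as inputs, and we have not optimized the dependence of the constants on $r$. Theorem 2 leaves a factor $\sqrt{\log q}$ for patterns of growing rank. The instance-wise results assume Gaussian noise.
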